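\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\defn}{\coloneqq}

\title{Stepsize Schedules Cannot Rescue Softmax Policy Gradient Methods,\\ Short of a Tower of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a small constant stepsize, the exact softmax policy gradient (PG) method can need $|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations on a $\gamma$-discounted Markov decision process (MDP) with state space $\cS$. This bound says nothing about larger or time-varying stepsizes, which are known to accelerate closely related methods. We determine the worst-case behavior under an arbitrary predetermined schedule. For every schedule there is a three-action MDP on which the method, to reach even a constant fraction of the value range, must
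\[
\text{run for } |\cS|^{2^{\Omega(\frac1{1-\gamma})}} \text{ iterations, or use a stepsize of at least }
\underbrace{2^{2^{\cdot^{\cdot^{2}}}}}_{\text{height }\Omega(\frac{1}{1-\gamma})}.
\]
The exception is necessary, and the height of the tower has the right order. More generally, we bound the complexity of each schedule from both sides by $\Theta(\frac1{1-\gamma})$ iterates of an explicit scalar map. It follows that the usual increasing schedules are far worse than the known constant-stepsize bound suggests: with polynomially or geometrically growing stepsizes, the worst-case number of iterations is itself a tower of height $\Theta(\frac1{1-\gamma})$. The hard instances need only $O(\frac1{1-\gamma})$ states. They are obtained by a fixed-point argument that synchronizes a chain of states with the long steps of the schedule.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

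\section{Introduction}

The softmax policy gradient (PG) method runs gradient ascent on the logits of a policy. On a tabular discounted Markov decision process (MDP) with exact gradients, it converges to an optimal policy \citep{agarwal}, and its error decays like $1/t$ up to a constant that depends on the trajectory \citep{mei20}. That constant can be enormous. \citet{li} constructed an MDP on which a constant stepsize $\eta<(1-\gamma)^2/5$ needs $\frac1\eta|\cS|^{2^{\Omega(1/(1-\gamma))}}$ iterations, where $\cS$ is the state space and $\gamma$ the discount factor.

The slowdown is caused by tiny gradients, so the obvious remedy is to take longer steps. There is good reason to try. Softmax PG improves the value function for every stepsize, and it converges whenever the stepsizes are bounded away from zero \citep{liu}. For the natural policy gradient (NPG) method, a geometrically increasing schedule gives linear convergence \citep{xiao}. If a step of length $\eta$ were worth $\eta$ units of gradient flow, a rapidly growing schedule would cross doubly exponential plateaus in polynomially many iterations. \citet[Section~5]{li} left non-constant learning rates open. This leads to the following question:
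\begin{center}
\emph{Which stepsize schedules make softmax PG methods efficient in the worst case?}
\end{center}

\subsection{Main result}

The answer can be summarized as follows.
\begin{center}
\emph{No predetermined schedule is efficient unless it contains steps of tower size,\\ and polynomially or geometrically increasing schedules need a tower of iterations.}
\end{center}
Throughout, gradients are exact, the initial policy and the initial state distribution are uniform, and rewards lie in $[-1,1]$. A \emph{schedule} is any sequence $(\eta_t)_{t\ge0}$ of nonnegative stepsizes. It need not be bounded or monotone, and it may depend on $|\cS|$ and $\gamma$. We write
\[
H\defn\frac1{1-\gamma},\qquad \Sigma_t\defn\sum_{i<t}\eta_i,\qquad \tow(0)\defn1,\qquad \tow(k+1)\defn2^{\tow(k)} .
\]
With $V^\star$ the optimal value function and $V^{(T)}$ that of the $T$-th iterate, the target is
\begin{equation}\label{eq:target}
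\frac1{|\cS|}\sum_{s\in\cS}\big[V^\star(s)-V^{(T)}(s)\big]\le\frac{0.1}{1-\gamma}.
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c_1>0$ such that the following holds for all $0.96\le\gamma<1$ and $|\cS|\ge c_0H$. Both MDPs below have $|\cS|$ states and at most three actions per state.
\begin{itemize}
\item[(a)] For every schedule there is an MDP on which \eqref{eq:target} implies
\[
T\ge|\cS|^{2^{c_1H}}\qquad\text{or}\qquad \max_{t<T}\eta_t\ge\tow(\lfloor c_1H\rfloor).
\]
\item[(b)] There is a single MDP on which, for every schedule, \eqref{eq:target} implies $\Sigma_T\ge|\cS|^{2^{c_1H}}$.
\end{itemize}
\end{theorem}

Part (a) follows from a two-sided bound for each individual schedule. Suppose that $\sum_t\eta_t=\infty$. Let $T^\star$ be the supremum, over MDPs with $|\cS|$ states, discount factor $\gamma$ and at most three actions per state, of the first $T$ satisfying \eqref{eq:target}. For $B\ge1$ and $\kappa>0$, define
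\begin{equation}\label{eq:Phi}
\sT(B)\defn\min\{t:\Sigma_t>B\},\qquad m(B)\defn\max_{t<\sT(B)}\eta_t,\qquad
\Phi_\kappa(B)\defn\max\big\{B^{1.2},\,e^{\kappa\, m(B)}\big\}.
\end{equation}
Thus $\sT(B)$ is the number of iterations needed to spend a stepsize budget $B$, and $m(B)$ is the longest step taken in doing so. We write $\Phi_\kappa^{\,k}$ for the $k$-fold composition of $\Phi_\kappa$.

\begin{theorem}\label{thm:two}
Let $\gamma$ and $|\cS|$ be as in Theorem~\ref{thm:main}, and set $B_0\defn|\cS|/(20H)$. Every schedule with $\sum_t\eta_t=\infty$ obeys
\[
\sT\Big(\Phi_{|\cS|^{-14}}^{\,\lfloor H/25\rfloor}(B_0)\Big)\ \le\ T^\star\ \le\ \sT\Big(\Phi_{|\cS|^{2}}^{\,\lceil 300H\rceil}(B_0)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $C>1$ and let $H\to\infty$ with $c_0H\le|\cS|\le H^C$. The constants below depend only on $C$ and the parameter $a$.
\begin{itemize}
\item[(i)] If $\eta_t=\log^a(t+2)$ with $a>1$, then $T^\star=\exp(\exp(\exp(\Theta(H))))$.
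\item[(ii)] If $\eta_t=(t+1)^a$ or $\eta_t=(1+a)^t$ with $a>0$, then $T^\star=\tow(\Theta(H))$.
\item[(iii)] If $\eta_t=\tow(t)$, then $T^\star=\Theta(H)$.
\end{itemize}
\end{corollary}

\begin{remark}[Sharpness]
The schedule in (iii) succeeds after $O(H)$ iterations with stepsizes at most $\tow(O(H))$. So the second alternative in Theorem~\ref{thm:main}(a) cannot be removed, and its height is optimal up to a constant factor. This concerns iteration counts in exact arithmetic and does not give a practical algorithm.
\end{remark}

\begin{remark}[Scope]
The instance in part (a) depends on the schedule, so (a) does not cover rules that choose $\eta_t$ from the observed iterates. Part (b) does cover them. We take $c_0=20\cdot120^{100}$ and $c_1=1/1500$, and have not tried to optimize any constant.
\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
algorithm & stepsizes & iteration complexity & reference\\
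\midrule
softmax NPG & geometrically increasing & $\mathrm{poly}(|\cS|,H)$ & \citet{xiao}\\
softmax PG & bounded away from $0$ & asymptotic convergence & \citet{liu}\\
softmax PG & constant, $\eta<(1-\gamma)^2/5$ & $\ge\frac1\eta|\cS|^{2^{\Omega(H)}}$ & \citet{li}\\
\midrule
softmax PG & any schedule below $\tow(\lfloor c_1H\rfloor)$ & $\ge|\cS|^{2^{\Omega(H)}}$ & Theorem~\ref{thm:main}\\
softmax PG & polynomial or geometric growth & $\tow(\Theta(H))$ & Corollary~\ref{cor}\\
softmax PG & $\eta_t=\tow(t)$ & $\Theta(H)$ & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\caption{Worst-case iteration complexity with exact gradients. The last two rows concern MDPs with at most three actions and $c_0H\le|\cS|\le\mathrm{poly}(H)$.}\label{tab}
\end{table}

\paragraph{Comparisons with prior results.}
The closest result, and the strongest lower bound that we know of in this setting, is Theorem~1 of \citet{li}; see Table~\ref{tab}. It assumes a constant stepsize $\eta<(1-\gamma)^2/5$, at least order $H^6$ states, and target error $0.07$. Theorem~\ref{thm:main}(b) contains it, with arbitrary stepsizes, order $H$ states and target error $0.1H$. But a bound on $\Sigma_T$ does not control the number of iterations, since a single step of doubly exponential length meets it. The main advance is part (a), together with Theorem~\ref{thm:two}. The lower bound does not decay like $1/\eta$, and over a vast range it \emph{grows} with the stepsizes.

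\paragraph{Benchmarking with softmax NPG methods.}
The schedule $\eta_t=2^t$ makes NPG converge linearly. Under the same schedule, the worst-case complexity of softmax PG is not bounded by any fixed number of exponentials in $H$ and $|\cS|$.

\paragraph{Crux of our design.}
We use a chain in which each level must wait for the level below. If one level stays suboptimal for a stepsize budget $B$, a higher level can be delayed in two ways.
\begin{itemize}
\item \emph{Blowing up.} Two nearly tied suboptimal actions exchange the lead, which extends the delay to $B^{1.2}$. This mechanism is due to \citet{li}, as is the layout with buffer and booster states. We give a new proof that is valid for all stepsizes, at the price of a smaller exponent than their $1.5$.
\item \emph{Overshooting.} At the very iteration of the longest step, the two suboptimal actions have comparable probabilities and a non-negligible difference in value. That step commits the policy to one of them, which extends the delay to $\exp(m(B)/\mathrm{poly}(|\cS|))$.
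\end{itemize}
The second mechanism needs exact timing, although long steps make the trajectory hard to track. We obtain the timing from Brouwer's fixed-point theorem.

\subsection{Other related works}

\paragraph{Stepsizes for policy gradient methods.}
Normalization, line search and other feedback rules give softmax PG linear convergence, with constants that depend on the trajectory \citep{mei21,liu,lu}. \citet[Appendix~H]{garg} note informally that a very large step can saturate a softmax policy at a suboptimal action. Other remedies change the parameterization or the update direction \citep{mei20b,labbi,meiosband}.

\paragraph{Lower bounds for predetermined schedules.}
For gradient descent on smooth convex functions, \citet{ma} and \citet{ye} prove polynomial lower bounds that hold for all predetermined schedules. They tailor the objective to selected long steps. Our construction shares this principle, but the instances and the analysis are different.

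\subsection{Paper organization}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:mdp} defines a family of MDPs. Section~\ref{sec:analysis} states the main lemmas and derives both theorems from them. Section~\ref{sec:discussion} lists open problems. The appendices prove the lemmas and Corollary~\ref{cor}.

\section{Background}\label{sec:background}

\paragraph{Infinite-horizon discounted MDP.}
An MDP consists of a finite state space $\cS$, action sets $\cA_s$, a transition kernel $P$, rewards $r(s,a)\in[-1,1]$ and a discount factor $\gamma$. For a policy $\pi$, let
\[
V^\pi(s)\defn\mathbb E\Big[\sum_{k\ge0}\gamma^kr(s^k,a^k)\,\Big|\,s^0=s\Big],\qquad
Q^\pi(s,a)\defn r(s,a)+\gamma\sum_{s'}P(s'\,|\,s,a)V^\pi(s'),
\]
and let $A^\pi(s,a)\defn Q^\pi(s,a)-V^\pi(s)$. Then $|A^\pi(s,a)|\le2H$. With $\mu$ uniform on $\cS$, the discounted visitation distribution is $d^\pi_\mu(s)\defn(1-\gamma)\sum_k\gamma^k\,\mathbb P(s^k=s\,|\,s^0\sim\mu)$. It obeys $1/|\cS|\le Hd_\mu^\pi(s)\le H$.

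\paragraph{Softmax parameterization and policy gradient methods.}
The policy is $\pi_\theta(a\,|\,s)\propto e^{\theta(s,a)}$. Gradient ascent on $\mathbb E_{s\sim\mu}V^{\pi_\theta}(s)$ takes the form \citep{agarwal}
\begin{equation}\label{eq:pg}
\theta^{(t+1)}(s,a)=\theta^{(t)}(s,a)+\eta_t\,H\,d_\mu^{(t)}(s)\,\pi^{(t)}(a\,|\,s)\,A^{(t)}(s,a),\qquad\theta^{(0)}=0,
\end{equation}
where a superscript $(t)$ refers to the policy $\pi_{\theta^{(t)}}$. The next facts are known; see \citet{liu} for monotonicity under arbitrary stepsizes. We use them without further mention, and include the short proof in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:mono}
For every schedule, $V^{(t)}(s)$ and $Q^{(t)}(s,a)$ are nondecreasing in $t$, and $\sum_a\theta^{(t)}(s,a)=0$.
\end{lemma}

We write $\clip_I$ for the projection onto a closed interval $I$, and $x^+\defn\max\{x,0\}$.

\section{Construction of a hard MDP}\label{sec:mdp}

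Assume from now on that $H\ge25$ and $|\cS|\ge c_0H$, so that $B_0\ge120^{100}$. Set
\[
L\defn\lfloor H/25\rfloor,\qquad n\defn4L,\qquad N\defn\Big\lfloor\frac{|\cS|-2}{n+1}\Big\rfloor,\qquad\nu\defn\frac N{|\cS|}.
\]
Since $25L\le H<25(L+1)$ and $\gamma^{n+2}\ge1-(n+2)/H$, we have
\begin{equation}\label{eq:sizes}
H\le50L,\qquad 0.99\le(n+1)\nu\le1,\qquad 4.9\le\nu H\le10,\qquad\gamma^{n+2}\ge0.76 .
\end{equation}

\paragraph{State space partitioning.} The MDP has the following states:
\begin{itemize}
\item two absorbing states $\oplus$ and $\ominus$, with rewards $+1$ and $-1$;
\item $N$ identical \emph{buffer} states, which form level $0$;
\item \emph{primary} states $1,\dots,n$, where state $j$ forms level $j$;
\item for each primary state $j$, a set of $N-1$ \emph{booster} states that move to $j$ with probability one;
\item at most $n$ isolated absorbing states, which bring the total to $|\cS|$.
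\end{itemize}
Rewards outside $\{\oplus,\ominus\}$ are zero. Buffer and primary states have actions $a_0,a_1,a_2$, and the other states have one action. Moving to level $0$ means moving to a uniformly random buffer state, and level $-1$ is the state $\oplus$. By symmetry all buffer states have the same iterates, and we denote any one of them by $0$.

\paragraph{Probability transition kernel.}
Define thresholds $\tau_j\defn\frac12-\frac1{j+4}$ for $j\ge0$. For $j\ge1$, let
\[
\epsilon_j\defn\frac{\tau_j-\tau_{j-1}}4=\frac1{4(j+3)(j+4)},\qquad\rho_j\defn\frac{\tau_{j-1}+\tau_j}2 .
\]
Put $\rho_0\defn-1/2$ and $p_0=\lambda_0\defn0$. The free parameters of the family are
\[
b\in[0,2L+1],\qquad p_j\in[0,\epsilon_j],\qquad\lambda_j\in[0,1]\qquad(1\le j\le n).
\]
At level $j\in\{0,\dots,n\}$, with probability $\beta_j\defn\clip_{[0,1]}(b-j)$, the action is ignored and the process moves to level $j-1$. Otherwise it moves to level $j-1$, to $\oplus$ or to $\ominus$ with respective probabilities
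\[
\alpha,\quad\frac{1-\alpha+\gamma^jc}2,\quad\frac{1-\alpha-\gamma^jc}2,\qquad\text{where}\quad
(\alpha,c)=\begin{cases}(0,\ \rho_j)&\text{under }a_0,\\ (1,\ 0)&\text{under }a_1,\\ (p_j,\ \rho_j-p_j\lambda_j)&\text{under }a_2.\end{cases}
\]
These are nonnegative because $|c|\le1-\alpha$. Increasing $b$ continuously disables the levels, one at a time and from the bottom. We call a level $j\ge1$ \emph{intact} if $b\le j$, that is, if $\beta_j=0$.

\paragraph{Normalized values.}
Let $U(j)\defn V(j)/(\gamma^{j+1}H)$ and $q(j,a)\defn Q(j,a)/(\gamma^{j+1}H)$. Then $U(-1)=1$, and the Bellman equation gives
\[
q(j,a)=\beta_jU(j-1)+(1-\beta_j)\big(\alpha U(j-1)+c\big).
\]
In particular, $q(j,a_1)=U(j-1)$ at every level. At an intact level,
\begin{equation}\label{eq:q}
q(j,a_0)=\rho_j,\qquad q(j,a_1)=U(j-1),\qquad q(j,a_2)=\rho_j+p_j\big(U(j-1)-\lambda_j\big).
\end{equation}
Always playing $a_1$ gives $U\equiv1$, so $V^\star(j)\ge\gamma^{j+1}H$.

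\section{Analysis: proof outline}\label{sec:analysis}

We assume that $\sum_t\eta_t=\infty$ until Step~7.

\subsection{Preparation: crossing times and local notation}

The \emph{crossing time} of level $j$ is
\[
\sigma_j\defn\min\{t:U^{(t)}(j)>\tau_j\},
\]
with the conventions $\min\emptyset=\infty$ and $\Sigma_\infty=\infty$. When the level $j$ and the iteration $t$ are clear, we write $\theta_i,\pi_i,q_i$ for the logit, probability and normalized Q-value of $a_i$. We also write $A_i\defn q_i-U(j)$, and $\Delta$ for the change from iteration $t$ to $t+1$. The update \eqref{eq:pg} becomes
\[
\Delta\theta_i=h\,\pi_iA_i,\qquad h=h_t(j)\defn\eta_t\,\gamma^{j+1}H^2d^{(t)}_\mu(j).
\]
The following properties are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:basic}
We have $0\le U^{(t)}(j)\le1$ for all $j$ and $t$. At an intact level $j$:
\begin{itemize}
\item[(i)] $q_0$ and $q_2$ always lie in $[\tau_{j-1}+\epsilon_j,\ \tau_j-\epsilon_j]$.
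\item[(ii)] For $t<\sigma_{j-1}$, we have $q_1\le\min\{q_0,q_2\}-\epsilon_j$, $\Delta\theta_1\le0$, $\theta_1\le0$ and $\pi_1\le1/3$.
\item[(iii)] $\sigma_{j-1}\le\sigma_j$. If $\sigma_j<\infty$, then $U(j-1)>\tau_j$ and $\pi_1>\epsilon_j$ at iteration $\sigma_j$.
\end{itemize}
\end{lemma}

\subsection{A high-level picture}

We group levels $1,\dots,2L$ into $L$ pairs. Each pair implements one application of $\Phi_\kappa$, by blowing up or by overshooting according to which term in \eqref{eq:Phi} is larger.

For level $j$ to overshoot at a chosen iteration, two conditions must hold at that iteration. First, the value of level $j-1$ must be in the middle of its rise, so that $a_2$ looks better than $a_0$ while $a_1$ still looks worst. The parameter $b$ arranges this. Second, $a_0$ and $a_2$ must have comparable probabilities. The parameter $\lambda_j$ arranges this. These parameters cannot be chosen one after another, because higher levels affect lower ones through $d_\mu^{(t)}$. We therefore choose them all at once, as a fixed point.

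\subsection{Proof outline}

\subsubsection*{Step 1: bounding the effective stepsizes and the first crossing time}

The booster states keep $h_t(j)$ comparable to $\eta_t$ at primary levels, while the buffer states learn about $N$ times more slowly. The proof is in Appendix~\ref{app:visit}.

\begin{lemma}\label{lem:h}
For all parameters in the family:
\begin{itemize}
\item[(i)] $h_t(0)\ge\eta_t/N$, and $h_t(j)\ge\eta_t$ for $j\ge1$.
\item[(ii)] If $b\le j$ and $t<\sigma_j$, then $h_t(i)\le30\eta_t$ for every primary level $i\ge j-1$.
\item[(iii)] If $b=0$, then $\Sigma_{\sigma_0}>B_0$.
\end{itemize}
\end{lemma}

\subsubsection*{Step 2: blowing up under arbitrary stepsizes}

In the next lemma, level $j-1$ plays the role of the adjoint states of \citet{li}. The proof, in Appendix~\ref{app:blow}, uses only one-step inequalities that hold for every $h\ge0$.

\begin{lemma}\label{lem:blow}
Let $j\ge2$. Suppose that $b\le j-1$ and
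\begin{equation}\label{eq:short}
p_{j-1}=0,\qquad p_j=\epsilon_j^2,\qquad\lambda_j=\rho_{j-1}.
\end{equation}
If $B\ge\epsilon_j^{-100}$ and $\Sigma_{\sigma_{j-2}}>B$, then $\Sigma_{\sigma_j}>B^{1.2}$.
\end{lemma}

\subsubsection*{Step 3: ruling out plateaus near a threshold}

Tuning $b$ would be useless if it could make a value linger just below its threshold. The increasing thresholds, and the order in which the levels are disabled, prevent this. The proof is in Appendix~\ref{app:over}.

\begin{lemma}\label{lem:sharp}
Let $0\le j\le n$ and $t'\le t''$. If $U^{(t')}(j)\ge\tau_j-\epsilon_n/2$ and $U^{(t'')}(j)\le\tau_j$, then $\Sigma_{t''}-\Sigma_{t'}\le|\cS|^5$.
\end{lemma}

\subsubsection*{Step 4: establishing an overshooting phenomenon}

Let $I_j\defn[0,\ \tau_{j-1}-\epsilon_n/2]$. The next lemma, also proved in Appendix~\ref{app:over}, turns one well-timed step into an exponentially long delay.

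\begin{lemma}\label{lem:over}
Let level $j$ be intact, with $p_j=|\cS|^{-11}$. Suppose that, at some iteration $t^*$,
\begin{equation}\label{eq:sync}
U^{(t^*)}(j-1)=\tau_{j-1},\qquad
\lambda_j=\clip_{I_j}\big(\lambda_j+\theta^{(t^*)}(j,a_2)-\theta^{(t^*)}(j,a_0)\big).
\end{equation}
If $B'\defn\exp(\eta_{t^*}/|\cS|^{14})$ is at least $\epsilon_j^{-100}$, then $\Sigma_{\sigma_j}>B'$.
\end{lemma}

\subsubsection*{Step 5: synchronizing the chain with the schedule}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Let $B_{k+1}\defn\Phi_{|\cS|^{-14}}(B_k)$. Since $1/\epsilon_{2k+2}\le120\cdot2^k\le120^{1.2^k}$,
\begin{equation}\label{eq:Bk}
B_k\ge B_0^{1.2^k}\ge\epsilon_{2k+2}^{-100}.
\end{equation}
Call round $k\in\{0,\dots,L-1\}$ \emph{short} if $B_{k+1}=B_k^{1.2}$, and \emph{long} otherwise.
\begin{itemize}
\item For a short round, impose \eqref{eq:short} with $j=2k+2$, and set $t_k\defn\sT(B_k)-1$.
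\item For a long round, set $p_{2k+1}\defn|\cS|^{-11}$ and leave $\lambda_{2k+1}\in I_{2k+1}$ free. Choose $t_k<\sT(B_k)$ with $\eta_{t_k}=m(B_k)$.
\end{itemize}
Set $t_L\defn\sT(B_L)-1$, and let all remaining $p_j$ and $\lambda_j$ be zero. The times $t_k$ do not depend on the free parameters, and $\Sigma_{t_k}\le B_k$.

The free parameters, $b$ and the $\lambda_{2k+1}$ of long rounds, range over a compact box. Each iterate of \eqref{eq:pg} is continuous in them. Define
\[
F\defn\min_{0\le k\le L}\big\{U^{(t_k)}(2k)-\tau_{2k}\big\},
\]
and consider the following continuous map of the box into itself:
\begin{align*}
b&\mapsto\clip_{[0,2L+1]}(b-F),\\
\lambda_{2k+1}&\mapsto\clip_{I_{2k+1}}\big(\lambda_{2k+1}+\theta^{(t_k)}(2k+1,a_2)-\theta^{(t_k)}(2k+1,a_0)\big).
\end{align*}
By Brouwer's theorem it has a fixed point, and this point defines our MDP.

\emph{At the fixed point, $F=0$.} If $F>0$, then $b=0$. Lemma~\ref{lem:h}(iii) gives $t_0<\sigma_0$, so $F\le0$, a contradiction. If $F<0$, then $b=2L+1$. Now $U\equiv1$ on levels $0,\dots,2L$, so $F>0$, again a contradiction.

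\emph{The minimum is attained at $k=L$.} Let $k$ be the largest index with $U^{(t_k)}(2k)=\tau_{2k}$, and suppose that $k<L$. Since $U^{(t_k)}(2k)<1$, we have $b<2k+1$, so all levels above $2k$ are intact.
\begin{itemize}
\item If round $k$ is short, then $\sigma_{2k}\ge t_k+1=\sT(B_k)$, so $\Sigma_{\sigma_{2k}}>B_k$. Lemma~\ref{lem:blow} and \eqref{eq:Bk} give $\Sigma_{\sigma_{2k+2}}>B_{k+1}$.
\item If round $k$ is long, then \eqref{eq:sync} holds with $j=2k+1$ and $t^*=t_k$, and $B'=B_{k+1}$. Lemmas~\ref{lem:basic}(iii) and~\ref{lem:over}, with \eqref{eq:Bk}, give $\Sigma_{\sigma_{2k+2}}\ge\Sigma_{\sigma_{2k+1}}>B_{k+1}$.
\end{itemize}
In both cases $t_{k+1}<\sigma_{2k+2}$, so $U^{(t_{k+1})}(2k+2)\le\tau_{2k+2}$. As $F=0$, this is an equality, which contradicts the choice of $k$. Hence $k=L$ and $\sigma_{2L}\ge\sT(B_L)$.

\emph{The error stays large.} Levels above $2L$ are intact in every member of the family. For $t<\sigma_{2L}$, Lemma~\ref{lem:basic}(iii) therefore gives $U^{(t)}(j)\le1/2$ for all $j\ge2L$. Each of these primary states, and each of their boosters, has error at least $\gamma^{n+2}H/2\ge0.38H$. Together they make up a fraction $(2L+1)\nu\ge0.49$ of $\cS$. Consequently,
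\begin{equation}\label{eq:error}
\frac1{|\cS|}\sum_s\big[V^\star(s)-V^{(t)}(s)\big]\ge0.18H\qquad\text{for all }t<\sigma_{2L}.
\end{equation}
Thus \eqref{eq:target} requires $T\ge\sT(B_L)$ on this MDP.
\end{proof}

\subsubsection*{Step 6: a matching upper bound}

On any MDP with three actions, a bounded number of applications of $\Phi_\kappa$ is enough to match one step of value iteration, up to a small error. The proof is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
Consider any MDP with at most three actions per state. Let $\kappa=|\cS|^2$ and $B\ge|\cS|^2$. With $t=\sT(B)$ and $t'=\sT(\Phi_\kappa^{\,63}(B))$,
\[
\|V^\star-V^{(t')}\|_\infty\le\gamma\,\|V^\star-V^{(t)}\|_\infty+0.05 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
We have $|\cS|/B_0=20H\le1000L\le120^{2L}\le B_0^{0.02L}$, and hence
\begin{equation}\label{eq:SB}
|\cS|\le B_0^{1.02^L}.
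\end{equation}
So $L+4$ applications of $\Phi_\kappa$ take $B_0$ above $|\cS|^2$. Now apply Lemma~\ref{lem:upper} $\lceil4H\rceil$ times. The error in the sup norm becomes at most $2He^{-4}+0.05H\le0.1H$. The total number of applications of $\Phi_\kappa$ is $L+4+63\lceil4H\rceil\le300H$.
\end{proof}

\subsubsection*{Step 7: deducing Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $c_1=1/1500$, we have $2^{c_1H}\le1.03^L$. By \eqref{eq:Bk} and \eqref{eq:SB},
\begin{equation}\label{eq:half}
B_k\ge B_0^{1.2^k}\ge|\cS|^{1.07^L}\qquad\text{for }k\ge L/2 .
\end{equation}

(b) Take $b=0$, impose \eqref{eq:short} for $j=2,4,\dots,2L$, and set the remaining parameters to zero. This MDP does not depend on the schedule. Stepsizes from iteration $T$ on are irrelevant, so we may assume that their sum diverges. Lemmas~\ref{lem:h}(iii) and~\ref{lem:blow} give $\Sigma_{\sigma_{2k}}>B_0^{1.2^k}$ by induction on $k\le L$. The claim follows from \eqref{eq:error} and \eqref{eq:half}.

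(a) Only $T<|\cS|^{2^{c_1H}}$ matters, so we may again alter the later stepsizes to make their sum diverge. Take the MDP of Step~5, and suppose that \eqref{eq:target} holds for such a $T$. Then $T\ge\sT(B_L)$. For $k\le L$, this gives
\[
\max_{t<T}\eta_t\ \ge\ m(B_k)\ \ge\ \frac{\Sigma_{\sT(B_k)}}{\sT(B_k)}\ >\ \frac{B_k}T .
\]
If $L<60$, then $\lfloor c_1H\rfloor=0$, and the claim follows from $B_L/T\ge1$.

If $L\ge60$, then $1.07^L\ge2(1.03^L+14)$. For $L/2\le k\le L$, \eqref{eq:half} gives $\sqrt{B_k}\ge T|\cS|^{14}$, so $m(B_k)\ge|\cS|^{14}\sqrt{B_k}$ and $B_{k+1}\ge e^{\sqrt{B_k}}$. The numbers $x_k\defn\sqrt{B_k}/2\ge3$ therefore obey $x_{k+1}\ge e^{x_k}/2\ge2^{x_k}$. We conclude that $m(B_L)\ge x_L\ge\tow(\lfloor L/2\rfloor)\ge\tow(\lfloor c_1H\rfloor)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the worst case, one step of length $\eta$ can cause a delay that takes a total stepsize of $\exp(\eta/\mathrm{poly}(|\cS|))$ to undo, and this can happen order $\frac1{1-\gamma}$ times. Theorem~\ref{thm:two} shows that this effect and the blowing-up effect of \citet{li} together account for the worst-case complexity of every predetermined schedule, up to the constants in the recursion.

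Several questions remain. Our instances come from a fixed-point theorem, and we have not bounded the number of bits needed to describe them. We also do not know whether an MDP chosen before the stepsizes are drawn can defeat every randomized schedule. Finally, the exact constant in the height of the tower, and its dependence on the number of actions, are open.

\appendix

\section{Preliminary facts}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:mono}}

Fix $s$ and $t$, and let $u_a\defn\pi^{(t)}(a\,|\,s)A^{(t)}(s,a)$. Then $\sum_au_a=0$, so the sum of the logits is preserved. For some $h\ge0$, we have $\pi^{(t+1)}(a\,|\,s)\propto\pi^{(t)}(a\,|\,s)e^{hu_a}$. Hence $\sum_a\pi^{(t+1)}(a\,|\,s)A^{(t)}(s,a)$ is a positive multiple of
\[
\sum_au_ae^{hu_a}=\sum_au_a(e^{hu_a}-1)\ge0 .
\]
So the Bellman operator of $\pi^{(t+1)}$ does not decrease $V^{(t)}$. Iterating this monotone operator gives $V^{(t+1)}\ge V^{(t)}$, and then $Q^{(t+1)}\ge Q^{(t)}$. \qed

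\subsection{Proof of Lemma~\ref{lem:basic}}

At level $0$, all normalized Q-values are at most $1$, and $U^{(t)}(0)\ge U^{(0)}(0)=\beta_0\ge0$. If $U(j-1)\in[0,1]$, then $|p_j(U(j-1)-\lambda_j)|\le\epsilon_j$. So all three normalized Q-values at level $j$ lie in $[0,1]$. Induction on $j$ proves the first claim and part (i).

For $t<\sigma_{j-1}$, we have $q_1=U(j-1)\le\tau_{j-1}$. By (i), $a_1$ is the worst action by a margin of at least $\epsilon_j$. Thus $\Delta\theta_1\le0$, and so $\theta_1\le0$. The logits sum to zero, so $\sum_ie^{\theta_i}\ge3$ and $\pi_1\le1/3$. This proves (ii).

If $U(j)>\tau_j$, then (i) forces $U(j-1)=q_1>\tau_j>\tau_{j-1}$. Also $U(j)\le\tau_j-\epsilon_j+\pi_1$, so $\pi_1>\epsilon_j$. This proves (iii). \qed

\subsection{One-step inequalities valid for all stepsizes}

Fix a level and write $g\defn q_2-q_0$. Direct calculation gives
\begin{align}
A_2&=\pi_0g+\pi_1(q_2-q_1),\label{eq:A2}\\
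\Delta(\theta_i-\theta_{i'})&=h\big[(\pi_i-\pi_{i'})A_i+\pi_{i'}(q_i-q_{i'})\big].\label{eq:diff}
\end{align}
By convexity, every real sequence $y$ obeys
\begin{equation}\label{eq:convex}
\Delta e^y\ge e^y\Delta y .
\end{equation}
Order-preservation arguments like part (i) below also appear in \citet{mei20} and \citet{li}.

\begin{lemma}\label{lem:step}
\begin{itemize}
\item[(i)] Suppose that $a_i$ maximizes $q$ at every iteration $t<t'$. Then it has the largest logit at every $t\le t'$. Moreover, $\Delta(\theta_i-\theta_{i'})\ge h\pi_{i'}(q_i-q_{i'})$ for all $t<t'$ and all $i'$.
\item[(ii)] At an intact level, let $i\in\{0,2\}$ satisfy $q_i=\max\{q_0,q_2\}$. Then $\Delta e^{\theta_i-\theta_1}\ge-2h$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:diff} by induction on $t$, since $A_i\ge0$. For (ii), all $q$-values lie in $[0,1]$, so $A_i\ge-\pi_1$ and $A_1\le1$. Hence $\Delta(\theta_i-\theta_1)\ge-2h\pi_1\ge-2he^{\theta_1-\theta_i}$. Now apply \eqref{eq:convex}.
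\end{proof}

\section{Effective stepsizes and the buffer states (Lemma~\ref{lem:h})}\label{app:visit}

For $j\ge1$, let $w_j\defn Hd^{(t)}_\mu(j)$, and let $w_0\defn NHd^{(t)}_\mu(0)$. Thus $w_j$ is the expected discounted number of visits to level $j$. We have
\[
h_t(j)=\eta_t\gamma^{j+1}Hw_j\quad(j\ge1),\qquad h_t(0)=\eta_t\gamma Hw_0/N .
\]
Trajectories that start at level $j$ or at its boosters give $w_j\ge\gamma\nu$. Part (i) follows from \eqref{eq:sizes}.

Let $P_i$ be the probability of moving from level $i$ to level $i-1$ under $\pi^{(t)}$. Then $w_n\le\nu$, and $w_i\le\nu+P_{i+1}w_{i+1}$ for $i<n$. Suppose that $b\le j$ and $t<\sigma_j$. For $j\le i<n$, level $i+1$ is intact and $t<\sigma_i$. Lemma~\ref{lem:basic}(ii) gives $P_{i+1}\le1/3+p_{i+1}\le1/2$. Hence $w_i\le2\nu$ for all $i\ge j$, and $w_{j-1}\le3\nu$ if $j\ge1$. Since $\nu H\le10$, part (ii) follows.

If $b=0$, the same argument gives $h_t(0)\le20\eta_t/N$ for $t<\sigma_0$. At level $0$ we have $q_0=q_2=-1/2$ and $q_1=1$, so $\theta_0=\theta_2$ and $U(0)=(3\pi_1-1)/2$. Thus $U(0)>\tau_0=1/4$ requires $\theta_1-\theta_0>\log2$. Each step before $\sigma_0$ changes $\theta_1-\theta_0$ by at most $\frac32h\le30\eta_t/N$. Therefore $\Sigma_{\sigma_0}>N(\log2)/30$. This exceeds $B_0$, because $N\ge4.9|\cS|/H$. \qed

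\section{Analysis for the blowing-up lemma (Lemma~\ref{lem:blow})}\label{app:blow}

Write $\epsilon\defn\epsilon_j$ and $\ell\defn\log B$, so that $B^{-0.01}\le\epsilon\le1/120$. Suppose for contradiction that $\Sigma_{\sigma_j}\le B^{1.2}$. Then $\sigma_j<\infty$. By Lemma~\ref{lem:h}, $\eta_t\le h\le30\eta_t$ at levels $j-1$ and $j$ for all $t<\sigma_j$.

Let $u$ be the first iteration with $U(j-2)\ge\rho_{j-1}$. By Lemma~\ref{lem:basic}(iii),
\[
\sigma_{j-2}\le u\le\sigma_{j-1}\le\sigma_j,\qquad\text{so}\qquad\Sigma_u>B .
\]
Since $p_{j-1}=0$,
\[
x_t\defn U^{(t)}(j-1)-\rho_{j-1}=\pi^{(t)}(a_1\,|\,j-1)\big(U^{(t)}(j-2)-\rho_{j-1}\big).
\]
This is negative for $t<u$ and nonnegative for $t\ge u$. At level $j$, \eqref{eq:q} and \eqref{eq:short} give $g=\epsilon^2x_t$.

\paragraph{Step 1: the negative part of $x_t$ is small in total.}
Consider level $j-1$. For $t<u$, action $a_0$ maximizes $q$, so $\pi_0\ge1/3$ by Lemma~\ref{lem:step}(i). Also $A_0=|x_t|$ and $A_1\le0$. Hence $\Delta(\theta_0-\theta_1)\ge\eta_t|x_t|/3$.

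At iteration $\sigma_{j-1}$, Lemma~\ref{lem:basic}(iii) gives $e^{\theta_0-\theta_1}\le1/\epsilon$. By Lemma~\ref{lem:step}(ii), the value of $e^{\theta_0-\theta_1}$ at iteration $u$ is then at most $1/\epsilon+60B^{1.2}\le B^2$. Consequently,
\begin{equation}\label{eq:xsum}
\sum_{t<u}\eta_t|x_t|\le6\ell .
\end{equation}

\paragraph{Step 2: the logit of $a_1$ becomes very negative.}
From now on consider level $j$. For $t<\sigma_{j-1}$, \eqref{eq:A2} and Lemma~\ref{lem:basic}(ii) give $A_2\ge\min\{g,0\}$. With \eqref{eq:xsum}, this yields
\begin{equation}\label{eq:th2}
\theta_2\ge-180\epsilon^2\ell\ge-0.02\ell\qquad\text{for }t\le\sigma_{j-1}.
\end{equation}
For $t<u$, action $a_0$ maximizes $q$ and so has the largest logit. Therefore
\[
\pi_1\ge\tfrac13e^{\theta_1-\theta_0}=\tfrac13e^{2\theta_1+\theta_2}\ge\tfrac13B^{-0.02}e^{2\theta_1}.
\]
Lemma~\ref{lem:basic}(ii) also gives $A_1\le-2\epsilon/3$. By \eqref{eq:convex}, for $t<u$,
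\[
\Delta e^{-2\theta_1}\ge2e^{-2\theta_1}h\pi_1|A_1|\ge\tfrac49\epsilon B^{-0.02}\eta_t\ge B^{-0.04}\eta_t .
\]
Summing gives $e^{-2\theta_1}\ge B^{0.96}$ at iteration $u$. Since $\theta_1$ does not increase before $\sigma_{j-1}$,
\begin{equation}\label{eq:th1}
\theta_1\le-0.48\ell\qquad\text{at iteration }\sigma_{j-1}.
\end{equation}

\paragraph{Step 3: $a_2$ overtakes $a_0$ while $a_1$ barely moves.}
For $t\ge\sigma_{j-1}$, we have $x_t>2\epsilon_{j-1}>\epsilon$, so $g\ge\epsilon^3\ge B^{-0.03}$. Let $v$ be the first iteration $t\ge\sigma_{j-1}$ with $\pi_0<B^{0.05}\pi_1$. Since $\pi_1>\epsilon$ at iteration $\sigma_j$, we have $v\le\sigma_j$.

Let $y\defn\theta_2-\theta_1$. By \eqref{eq:th2} and \eqref{eq:th1}, $y\ge0.46\ell$ at iteration $\sigma_{j-1}$. Suppose that $\sigma_{j-1}\le t<v$ and that $y\ge0.46\ell$ at iteration $t$. Then $\pi_0$ and $\pi_2$ are both at least $B^{0.05}\pi_1$, and one of them is at least $1/3$. By \eqref{eq:A2},
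\[
\pi_2A_2\ge\pi_0\pi_2g-\pi_1\ge\big(B^{0.02}/3-1\big)\pi_1\ge100\,\pi_1|A_1| .
\]
Thus $\Delta y\ge99|\Delta\theta_1|$. By induction, this holds for all $\sigma_{j-1}\le t<v$. Summing and using \eqref{eq:th1}, we get $\theta_1\le-0.48\ell+y/99$ at iteration $v$. At that iteration also $\theta_0<\theta_1+0.05\ell$, so
\[
y=-\theta_0-2\theta_1>-3\theta_1-0.05\ell\ge1.39\ell-y/33 .
\]
Hence $y>1.3\ell$ at iteration $v$.

\paragraph{Step 4: recovery is slow.}
Since $g\ge0$ from iteration $v$ on, Lemma~\ref{lem:step}(ii) applies with $i=2$. At iteration $\sigma_j$, it gives
\[
e^y\ge B^{1.3}-60B^{1.2}>1/\epsilon .
\]
This contradicts $\pi_1>\epsilon$. \qed

\section{Analysis for the overshooting phenomenon (Lemmas~\ref{lem:sharp}--\ref{lem:over})}\label{app:over}

In this section $\epsilon\defn\epsilon_n$. Since $n+4\le H$, we have $1/\epsilon\le4H^2\le|\cS|^2$.

\subsection{Proof of Lemma~\ref{lem:sharp}}

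Let $D\defn\Sigma_{t''}-\Sigma_{t'}$, and assume that $D>0$. Let $j_0\defn\lfloor b\rfloor$. All levels below $j_0$ have $U\equiv1$, so $j_0\le j$. All levels above $j_0$ are intact. At level $i$ we have $A_1=U(i-1)-U(i)$. At iteration $t''$, therefore,
\begin{equation}\label{eq:tele}
\frac12\le1-U(j)=\sum_{i=j_0}^j\big(A_1\text{ at level }i\big).
\end{equation}
We bound each term, using $A_1=\sum_{r\in\{0,2\}}\pi_r(q_1-q_r)$ and $\pi_r\le e^{\theta_r-\theta_1}$.

\paragraph{Levels $j_0<i\le j$.}
Let $t\ge t'$. If $U(i)\ge\tau_j-\epsilon/2$, then Lemma~\ref{lem:basic}(i) gives $A_0,A_2\le-\epsilon/2$ at level $i$. This forces $\pi_1\ge\epsilon/2$ and $U(i-1)\ge U(i)$. By downward induction from $i=j$, these conclusions hold at all the levels under consideration. For $r\in\{0,2\}$, \eqref{eq:convex} and $A_1\ge0$ now give
\[
\Delta e^{\theta_1-\theta_r}\ge e^{\theta_1-\theta_r}\,h\pi_r\,\frac\epsilon2=h\pi_1\frac\epsilon2\ge\frac{\epsilon^2\eta_t}4 .
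\]
At iteration $t''$ we get $\pi_r\le4/(\epsilon^2D)$, and hence $A_1\le8/(\epsilon^2D)$.

\paragraph{Level $j_0$.}
Here the $q$-values do not change with $t$, and $q_1=1$ is the largest. Lemma~\ref{lem:step}(i) gives $\pi_1\ge1/3$. Together with \eqref{eq:convex} and Lemma~\ref{lem:h}(i), it also gives
\[
\Delta e^{\theta_1-\theta_r}\ge h\pi_1(q_1-q_r)\ge\frac{\eta_t(q_1-q_r)}{3N}.
\]
At iteration $t''$ we get $\pi_r(q_1-q_r)\le3N/D$, and hence $A_1\le6N/D$.

\medskip
Substituting into \eqref{eq:tele} gives $D\le16n/\epsilon^2+12N\le256H^5+12|\cS|\le|\cS|^5$. \qed

\subsection{Proof of Lemma~\ref{lem:over}}

We work at level $j$, and write $p\defn p_j$, $W\defn|\cS|^5$ and $z\defn\theta_2-\theta_0$. By \eqref{eq:q}, $g=p(U(j-1)-\lambda_j)$ is nondecreasing in $t$. The first condition in \eqref{eq:sync} gives $t^*<\sigma_{j-1}\le\sigma_j$. So Lemma~\ref{lem:basic}(ii) applies for $t\le t^*$. Also $\eta_t\le h\le30\eta_t$ for $t<\sigma_j$.

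\paragraph{Step 1: $0\le z\le1$ at iteration $t^*$.}
If $z<0$ at $t^*$, then \eqref{eq:sync} forces $\lambda_j=0$. Then $g\ge0$ throughout, so $a_2$ maximizes $q$ up to iteration $t^*$. Lemma~\ref{lem:step}(i) gives $z\ge0$, a contradiction.

Suppose now that $z>0$ at $t^*$. Then \eqref{eq:sync} forces $\lambda_j=\tau_{j-1}-\epsilon/2$. Let $t'\le t^*$ be the first iteration with $g\ge0$. Before $t'$, action $a_0$ maximizes $q$, so $z\le0$ at $t'$. Lemma~\ref{lem:sharp}, applied to level $j-1$, gives
\[
\sum_{t'\le t<t^*}h_t(j)\le30W .
\]
Let $t'\le t<t^*$. Then $0\le g\le p$ and $A_2\ge0$. Moreover, $\pi_2-\pi_0=\pi_2(1-e^{-z})\le\pi_2z^+$. So \eqref{eq:diff} gives
\begin{equation}\label{eq:z}
\Delta(z^+)\le z^+\Delta\theta_2+hp .
\end{equation}
Set $\zeta\defn z^+e^{-\theta_2}$. Up to iteration $t^*$ we have $\theta_0+\theta_2=-\theta_1\ge0$, so $\theta_2\ge0$ whenever $z\ge0$. Combining this with \eqref{eq:z} and $1+\Delta\theta_2\le e^{\Delta\theta_2}$ gives $\Delta\zeta\le hp$. Since $\zeta=0$ at $t'$, we obtain $\zeta\le30pW$ on $[t',t^*]$.

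Next, $z^+\pi_0\le z^+e^{-z}\le1$ and $\pi_1\le e^{\theta_1-\theta_2}\le e^{-\theta_2}$. By \eqref{eq:A2},
\[
z^+\Delta\theta_2\le hz^+(\pi_0p+\pi_1)\le h(p+\zeta).
\]
Summing \eqref{eq:z} shows that, at iteration $t^*$,
\[
z\le30W(2p+30pW)\le960pW^2=960/|\cS|\le1 .
\]

\paragraph{Step 2: the long step.}
At iteration $t^*$ we have $\pi_1\le1/3$ and $0\le z\le1$. Hence $\pi_2\ge1/3$ and $\pi_0\ge\frac2{3(1+e)}\ge1/6$. Since $\lambda_j\in I_j$ and $U(j-1)=\tau_{j-1}$, we also have $g\ge p\epsilon/2$. By \eqref{eq:A2},
\[
\Delta\theta_2\ge\eta_{t^*}\pi_0\pi_2g\ge\frac{\eta_{t^*}p\epsilon}{36}\ge\frac{2\eta_{t^*}}{|\cS|^{14}}=2\log B' .
\]
At this iteration, $\theta_2\ge0\ge\theta_1$ and $\Delta\theta_1\le0$. So $e^{\theta_2-\theta_1}\ge(B')^2$ at iteration $t^*+1$.

\paragraph{Step 3: recovery is slow.}
Suppose that $\Sigma_{\sigma_j}\le B'$. Since $g\ge0$ from $t^*$ on, Lemma~\ref{lem:step}(ii) gives $e^{\theta_2-\theta_1}\ge(B')^2-60B'>1/\epsilon_j$ at iteration $\sigma_j$. This contradicts Lemma~\ref{lem:basic}(iii). \qed

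\section{Analysis for the upper bound (Lemma~\ref{lem:upper})}\label{app:upper}

Fix a state $s$, and write $\theta(a),\pi(a),A(a)$ for its logits, probabilities and unnormalized advantages. Then $\Delta\theta(a)=h\pi(a)A(a)$, with $\eta_t/|\cS|\le h\le H\eta_t$. Let $\Psi\defn\Phi_\kappa(B)$ and $\ell\defn\log\Psi$. We have
\[
\kappa\le\Psi,\qquad\kappa\,m(B)\le\ell,\qquad\Sigma_{\sT(B)}\le B+m(B)\le2\Psi .
\]

\paragraph{Step 1: at iteration $\sT(B)$, any two logits differ by at most $15\ell$.}
The largest logit is nonnegative, so $\pi(a)\le e^{\theta(a)}$. Since $2H^2\le\kappa$,
\[
|\Delta\theta(a)|\le\kappa\eta_t\min\{1,e^{\theta(a)}\}.
\]
Consider the last iteration, up to $\sT(B)$, at which $\theta(a)\ge-3\ell$. If it precedes $\sT(B)$, the next step lowers $\theta(a)$ by at most $\ell$. The remaining steps before $\sT(B)$ lower it by at most $2\kappa\Psi\cdot\Psi^{-3}\le\ell$ in total. So all logits are at least $-5\ell$ at iteration $\sT(B)$. They sum to zero, so they are also at most $10\ell$.

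\paragraph{Step 2: a persistent advantage eliminates actions.}
Let $a^\star$ be an optimal action at $s$, and suppose that $A(a^\star)\ge0.05$ throughout an interval of iterations. Define
\[
\mathcal D_t\defn\Big\{a\in\cA_s:\pi(a)\le\frac{\pi(a^\star)}{120H}\Big\}.
\]
For $a\in\mathcal D_t$, the bound $|A(a)|\le2H$ gives $|\Delta\theta(a)|\le\frac13\Delta\theta(a^\star)$. So $\mathcal D_t$ can only grow on the interval. It never contains $a^\star$, so $|\mathcal D_t|\le2$.

Suppose that the interval contains $[\sT(B),t_1]$, and that $\mathcal D_t=\mathcal D$ is constant there. Consider
\[
\Lambda\defn\sum_{a\notin\mathcal D\cup\{a^\star\}}\big(\theta(a)-\theta(a^\star)+\log(120H)\big).
\]
Each summand is positive. By Step~1 and $120H\le\Psi$, we have $\Lambda\le32\ell$ at iteration $\sT(B)$. The logits sum to zero, so for $\sT(B)\le t<t_1$,
\[
\Delta\Lambda=-\sum_{a\in\mathcal D}\Delta\theta(a)-\big(|\cA_s|-|\mathcal D|\big)\Delta\theta(a^\star)\le-\tfrac13\Delta\theta(a^\star).
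\]
Thus $\Lambda\le32\ell$ throughout, and $\pi(a^\star)\ge\Psi^{-32}/3$. It follows that $\Delta\Lambda\le-\eta_t\Psi^{-32}/(180|\cS|)$. Since $\Lambda\ge0$,
\[
\Sigma_{t_1}\le2\Psi+5760\,|\cS|\,\ell\,\Psi^{32}\le\Psi^{35}\le\Phi_\kappa^{\,21}(B),
\]
where the last step uses $1.2^{20}>35$. Hence $t_1<\sT(\Phi_\kappa^{\,21}(B))$.

\paragraph{Step 3: contraction.}
Suppose that $A(a^\star)\ge0.05$ at all iterations from $t=\sT(B)$ to $t'=\sT(\Phi_\kappa^{\,63}(B))$. Apply Step~2 with the budgets $B$, $\Phi_\kappa^{\,21}(B)$ and $\Phi_\kappa^{\,42}(B)$. The set of eliminated actions must grow three times, which is impossible. So $A^{(u)}(s,a^\star)<0.05$ for some $u\in[t,t']$. By monotonicity,
\[
V^{(t')}(s)\ge V^{(u)}(s)\ge Q^{(t)}(s,a^\star)-0.05\ge V^\star(s)-\gamma\|V^\star-V^{(t)}\|_\infty-0.05 .
\]
Since $s$ was arbitrary, the lemma follows. \qed

\section{Proof of Corollary~\ref{cor}}

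Let $\kappa\in\{|\cS|^{-14},|\cS|^2\}$. Put $\bar B\defn\exp(|\cS|^{C'})$, where $C'$ is a sufficiently large constant depending on $a$. The map $\Phi_\kappa$ is nondecreasing, $B_0\le\bar B$, and $O(\log H)$ applications take $B_0$ above $\bar B$. By Theorem~\ref{thm:two}, it suffices to estimate $\sT(\Phi_\kappa^{\,k}(\bar B))$ for $k=\Theta(H)$. Below, $B\ge\bar B$ and $H$ is large.

(i) Here $\log\sT(B)=(1+o(1))\log B$ and $m(B)=(1+o(1))\log^aB$. Hence
\[
(\log B)^{(1+a)/2}\le\log\Phi_\kappa(B)\le(\log B)^{a+1}.
\]
Each application multiplies $\log\log B$ by a factor between $(1+a)/2>1$ and $a+1$. So $\log\log\log T^\star=\Theta(H)$.

(ii) For some $\delta=\delta(a)>0$, we have $B^\delta\le m(B)\le B^2$ and $\delta\log B\le\sT(B)\le B+1$. Hence $\exp(B^{\delta/2})\le\Phi_\kappa(B)\le\exp(B^3)$. It follows that $\Phi_\kappa^{\,2}(B)\ge2^B$ and $\Phi_\kappa(B)\le2^{2^B}$. Since $\bar B\le\tow(o(H))$, we get $T^\star=\tow(\Theta(H))$.

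(iii) Let $u=\sT(B)$. Then $m(B)=\eta_{u-1}$ and $B<\Sigma_u\le2\eta_{u-1}$. Therefore
\[
\Sigma_u\le\exp\big(\sqrt{\eta_{u-1}}\big)\le\Phi_\kappa(B)\le\exp\big(2\eta_{u-1}^2\big)\le\eta_{u+1}<\Sigma_{u+2}.
\]
So each application of $\Phi_\kappa$ increases $\sT$ by one or two. Since $\sT(\bar B)=o(H)$, we get $T^\star=\Theta(H)$. \qed

\end{document}
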